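\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\bs}{\hfill $\blacksquare$}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Coupling Thresholds for Bi-cluster Flocking\\ in Allen-Cahn Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allen-Cahn message passing (ACMP) evolves node features by attraction and repulsion of strength $\alpha$ and a double-well force of strength $\delta$. Its bi-cluster flocking theorem assumes all-to-all attraction inside two groups, strong coupling, and group centers that start far apart. We find the sharp coupling conditions on arbitrary connected graphs, with no initial separation. They depend on one number, the third eigenvalue $\lambda_3$ of the signed Laplacian. For fixed symmetric weights, every solution tends to consensus or to a state separating the two groups if and only if $\alpha\lambda_3\ge\delta$. Almost every solution does so as soon as $\alpha\lambda_3\ge\frac23\delta$, and the constant $\frac23$ is optimal. Both sufficient conditions come from a sharp inequality: in this range, any other equilibrium has mean square at most $1-\alpha\lambda_3/\delta$. We deduce explicit lower bounds on the Dirichlet energy, and give a sharp coupling condition for nonsymmetric time-dependent weights.
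\end{abstract}

\section{Introduction}

Deep graph neural networks tend to oversmooth: node features become indistinguishable as layers are added. \citet{wang} introduced Allen-Cahn message passing (ACMP) to counter this. Nodes are particles that attract or repel their neighbors, and a double-well potential keeps them bounded. The main theoretical result of that paper (its Propositions 2 and 3) says that two mutually repelling groups form two clusters, so that the Dirichlet energy stays away from zero.

That result requires every pair in a group to attract, strongly enough to overcome the repulsion and the double-well force together. It also requires an input in which the group centers are already far apart. So it does not cover sparse graphs, and it does not say whether ACMP can sort an input in which the groups are interleaved.

We determine how much coupling is needed for this. The obstruction is a \emph{mixed} equilibrium, a nonconstant steady state in which no threshold separates the groups. Let $\lambda_3$ be the third smallest eigenvalue of the signed Laplacian. Our main result, Proposition~\ref{prop:main}, identifies three regimes.
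1) If $\alpha\lambda_3\ge\delta$, there is no mixed equilibrium.
2) If $\frac23\delta\le\alpha\lambda_3<\delta$, mixed equilibria exist on every graph, but all of them are unstable.
3) Below $\frac23\delta$, and arbitrarily close to this value, mixed equilibria can be stable.
These statements need no lower bound on the repulsion and no assumption on the density of the graph or the relative sizes of the groups.

The earlier proof rests on a contraction estimate for the variance in each group, and its coupling condition lies inside the first regime. We instead combine two nodal-domain test vectors, one for each well of the potential. This gives a sharp bound on the size of a mixed equilibrium, which forces instability in the second regime.

\section{Background}

\paragraph{Allen-Cahn message passing}
Let $\mathcal G$ be a graph with $N\ge3$ nodes, and let $\mathcal N_i$ be the set of neighbors of node $i$. One feature channel of ACMP solves
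\begin{equation}\label{eq:ac}
\dot x_i=\alpha\sum_j w_{ij}(x_j-x_i)+\delta f(x_i),\qquad f(s)=s-s^3,\qquad \alpha,\delta>0 .
\end{equation}
In the notation of \citet{wang}, $w_{ij}=a_{i,j}-\beta_{i,j}$ for $j\in\mathcal N_i$, and $w_{ij}=0$ otherwise. Our results apply to each channel. The Dirichlet energy is
\[
\mathbf E(x)=\frac1N\sum_i\sum_{j\in\mathcal N_i}(x_i-x_j)^2 .
\]

\paragraph{Two groups}
The nodes are divided into nonempty groups $\I_1,\I_2$ of sizes $N_1,N_2$. Put $\sigma_i=1$ on $\I_1$ and $\sigma_i=-1$ on $\I_2$. We always assume attraction inside the groups and repulsion between them:
\begin{equation}\label{eq:sign}
\sigma_i\sigma_jw_{ij}\ge0\qquad\text{for all }i,j .
\end{equation}
The \emph{repulsive degree} of node $i$ is $r_i=\sum_{j:\,\sigma_j\ne\sigma_i}|w_{ij}|$. Define
\[
\gap(x)=\min_{i\in\I_1}x_i-\max_{j\in\I_2}x_j .
\]
A state $x$ is \emph{separated} if $\gap(x)>0$ or $\gap(-x)>0$. It is \emph{mixed} if it is neither constant nor separated. The constant equilibria $0,\one,-\one$ are the \emph{consensus states}.

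\paragraph{Signed Laplacian}
We say that the weights are \emph{fixed} if they are constant and symmetric, as in ACMP-GCN, and the nonzero weights form a connected graph. The signed Laplacian is then the symmetric matrix $L$ with $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_N$. Since $\sigma^\top L\sigma=-2\sum_ir_i<0$ and $L\one=0$, we have $\lambda_1<0$ and $\lambda_2\le0$. Thus $\lambda_3$ is the first eigenvalue that can be positive.

\paragraph{Bi-cluster flocking}
A bounded solution has \emph{bi-cluster flocking} if all distances between nodes of different groups are eventually bounded below by a positive constant. Convergence to a separated state implies this. \citet[Proposition 2]{wang} assume
\begin{equation}\label{eq:SD}
w_{ij}\ge S>0\ \text{ for all $i\neq j$ in the same group},\qquad |w_{ij}|\le D\ \text{ across the groups}.
\end{equation}
They assert flocking when $\alpha(S-D)\min\{N_1,N_2\}>\delta$ and the group centers are initially far apart. The estimates in the proof of their Lemma 2 require the coupling condition in the form
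\begin{equation}\label{eq:old}
\alpha\bigl(S\min\{N_1,N_2\}-D\max\{N_1,N_2\}\bigr)>\delta ,
\end{equation}
which is the stated one when $N_1=N_2$. We compare our results with \eqref{eq:old}.

\section{Motivations}

\subsection{Coupling measured by the third eigenvalue}

The vectors $y=(y^{(1)},y^{(2)})$ with mean zero on each group form a subspace of codimension two. Under \eqref{eq:SD} they satisfy
\[
y^\top Ly=\sum_{i<j}w_{ij}(y_i-y_j)^2\ge(SN_1-DN_2)\|y^{(1)}\|^2+(SN_2-DN_1)\|y^{(2)}\|^2 .
\]
The min-max principle gives
\begin{equation}\label{eq:dense}
\lambda_3\ge\min\{SN_1-DN_2,\;SN_2-DN_1\}.
\end{equation}
Hence \eqref{eq:old} implies $\alpha\lambda_3>\delta$.

The eigenvalue is also useful on sparse graphs. Let $\gamma_s$ be the second Laplacian eigenvalue of the weighted graph induced on $\I_s$. Using $(y_i-y_j)^2\le2y_i^2+2y_j^2$ on the repulsive edges, the same argument gives
\begin{equation}\label{eq:sparse}
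\lambda_3\ge\min_{s=1,2}\Bigl(\gamma_s-2\max_{i\in\I_s}r_i\Bigr).
\end{equation}

\subsection{Consensus as a possible outcome}\label{sec:cons}

Strong attraction and a large initial distance do not exclude consensus. Take $\alpha=\delta=1$ and $N_1=N_2=n$, with all weights equal to $S$ inside the groups and to $-r/n$ across. A state equal to $c+p$ on $\I_1$ and $c-p$ on $\I_2$ keeps this form, and
\begin{equation}\label{eq:plane}
\dot p=p(1+2r-p^2-3c^2),\qquad \dot c=c(1-c^2-3p^2).
\end{equation}
Let $r=\frac14$ and consider the region $c\ge\frac23$, $0<p\le c/2$. In it, $\dot c>0$ when $c=\frac23$, and
\[
\frac{d}{dt}\log\frac pc=2(r+p^2-c^2)\le-\frac16 .
\]
So the region is invariant and $p\to0$, however large $S$ and $p(0)$ are. The flocking statement of \citet{wang} therefore needs a further hypothesis. What a coupling condition can do is exclude mixed limits. We treat that question first, and return to consensus in Section~\ref{sec:energy}.

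\section{Bi-cluster Flocking}\label{sec:flock}

All proofs are in the appendix. We begin with the inequality behind both thresholds.

\begin{prop}\label{prop:ineq}
Let the weights be fixed and $\alpha\lambda_3\ge\frac23\delta$. Then every mixed equilibrium $x$ of \eqref{eq:ac} satisfies
\begin{equation}\label{eq:ineq}
\frac1N\sum_ix_i^2\le1-\frac{\alpha\lambda_3}{\delta}.
\end{equation}
\end{prop}

Equality is attained for each value of $\alpha\lambda_3/\delta$ in $[\frac23,1)$; see Section~\ref{sec:ex}. At $\alpha\lambda_3=\delta$ the right side vanishes. At $\alpha\lambda_3=\frac23\delta$ it equals $\frac13$, the value of $s^2$ at which $f'(s)$ changes sign. This leads to our main result.

\begin{prop}\label{prop:main}
Let the weights be fixed.
\begin{enumerate}
\item[(i)] Every solution of \eqref{eq:ac} converges to a consensus state or to a separated equilibrium if and only if
\[
\alpha\lambda_3\ge\delta .
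\]
\item[(ii)] For Lebesgue almost every initial state, the solution converges to a consensus state or to a separated equilibrium, provided that
\[
\alpha\lambda_3\ge\tfrac23\,\delta .
\]
\item[(iii)] The constant $\frac23$ is optimal. For every $\theta<\frac23$ there are fixed weights with $\alpha\lambda_3>\theta\delta$ for which a mixed equilibrium attracts a nonempty open set. The weights can be chosen to satisfy $\alpha\lambda_1<-2\delta$ as well.
\end{enumerate}
\end{prop}

We next allow the weights to change during propagation. Condition (b) below does not require symmetry. It permits any dependence on the features, including those of other channels, as with attention weights.

\begin{prop}\label{prop:var}
Assume \eqref{eq:sign} at all times, and one of the following.
\begin{enumerate}
\item[(a)] $w_{ij}=\psi_{ij}(|x_i-x_j|)$ with bounded Lipschitz functions $\psi_{ij}=\psi_{ji}$. At every state the nonzero weights form a connected graph and $\alpha\lambda_3\ge\delta$.
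\item[(b)] The $w_{ij}(t)$ are bounded and measurable, $w_{ij}\ge S$ for $i\ne j$ in the same group, and $r_i\le R_s$ on $\I_s$. For $s=1,2$ we have $R_s>0$ and $\alpha SN_s>\delta$, and
\begin{equation}\label{eq:var}
\frac{\alpha R_1}{\alpha SN_1-\delta}+\frac{\alpha R_2}{\alpha SN_2-\delta}\le1 .
\end{equation}
\end{enumerate}
Then every solution of \eqref{eq:ac} converges to a consensus state or is separated for all large times. Condition \eqref{eq:var} is sharp: if it fails and $N_1,N_2$ are even, the conclusion fails for some constant weights satisfying the rest of (b).
\end{prop}

\begin{rmk}\label{rmk:scope}
By \eqref{eq:dense}, the spectral conditions in Propositions~\ref{prop:main} and~\ref{prop:var}(a) follow from \eqref{eq:SD} and \eqref{eq:old}. Condition \eqref{eq:var} concerns a larger class of weights and does not follow from them. For $N_1=N_2=n$ and $R_s=Dn$ it reads $\alpha(S-2D)n\ge\delta$.
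\end{rmk}

\section{Dirichlet Energy}\label{sec:energy}

For fixed weights, the Jacobian of \eqref{eq:ac} at $\pm\one$ is $-\alpha L-2\delta I$. By the usual linear stability criterion, these states attract open sets if $\alpha\lambda_1>-2\delta$ and are unstable if $\alpha\lambda_1<-2\delta$. In the second case Proposition~\ref{prop:main} leaves only separated limits for almost every input. We write $\rho=\min_ir_i$, and $m_{12}$ for the number of edges between the groups.

\begin{prop}\label{prop:energy}
Let the weights be fixed, with $\alpha\lambda_3\ge\frac23\delta$ and $\alpha\lambda_1<-2\delta$. There is $C>0$ such that, for almost every initial state, the solution converges to a separated equilibrium $x^*$ with $|x^*_i-x^*_j|\ge C$ for all $i\in\I_1$, $j\in\I_2$. Moreover, this limit has the following properties.
\begin{enumerate}
\item[(i)] Let $M=\max_i\sum_j(\alpha w_{ij}/\delta)^2$. For every unit vector $v$ with $\Lambda:=-\frac\alpha\delta v^\top Lv>2$,
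\[
\mathbf E(x^*)\ge\frac{(\Lambda+1)(\Lambda-2)^2}{27\,M\,N\|v\|_\infty^2}.
\]
\item[(ii)] If $\alpha\rho\ge\delta$, then $x^*$ is unique up to sign. For one choice of sign, $\sigma_ix_i^*\ge\sqrt{1+2\alpha\rho/\delta}$ for all $i$. Hence
\[
\mathbf E(x^*)\ge\frac{8m_{12}}N\Bigl(1+\frac{2\alpha\rho}\delta\Bigr),
\]
with equality when all $r_i$ are equal.
\end{enumerate}
\end{prop}

By Proposition~\ref{prop:main}(iii), the constant $\frac23$ is optimal here too. If the average repulsive degree exceeds $\delta/\alpha$, one can take $v=\sigma/\sqrt N$ in (i), and the factor $N\|v\|_\infty^2$ equals one.

\section{Examples}\label{sec:ex}

We take $\alpha=\delta=1$ in this section.

\paragraph{Complete graphs}
Let $N_1=N_2=n$ be even, with all weights equal to $S$ inside the groups and to $-D$ across, where $S>D>0$. Then $\lambda_1=-2Dn$, $\lambda_2=0$, and the other eigenvalues equal $\lambda=(S-D)n$. Suppose $\lambda<1$. The state equal to $\sqrt{1-\lambda}$ on half of each group and to $-\sqrt{1-\lambda}$ on the other halves is a mixed equilibrium. It gives equality in \eqref{eq:ineq}. Its Jacobian is $-L-(2-3\lambda)I$, so it is asymptotically stable when $2Dn<2-3\lambda$. Thus the constant in Proposition~\ref{prop:main}(ii) cannot be lowered even within the class \eqref{eq:SD}.

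\paragraph{Bounded-degree graphs}
Take two copies of a cubic graph with Laplacian spectral gap $\gamma$ and edge weight $S$. Join them by a perfect matching of weight $-D$. Suppose $D>1$ and $S\gamma\ge2D+\frac23$. By \eqref{eq:sparse} and Proposition~\ref{prop:energy}, almost every solution converges to $\pm\sqrt{1+2D}\,\sigma$, and the Dirichlet energy tends to $4(1+2D)$. On an expander family the same $S$ and $D$ work for all sizes, although \eqref{eq:SD} fails.

\section{Related work}

\paragraph{Flocking of opposing groups}
The analysis of \citet{wang} adapts that of \citet{fang} for the Cucker-Smale model with Rayleigh friction. \citet{jinshu} prove separation of two groups with random communication, and \citet{ma} carry these methods over to hypergraph message passing. These separation results are sufficient conditions that restrict the initial data. The survey of \citet{shi} includes almost sure clustering for a linear model with clipped states, on complete graphs and with large repulsion. \citet{zhu} analyze oversmoothing through the linear stability of constant states, which is the local criterion used in Section~\ref{sec:energy}.

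\paragraph{Spectral conditions for equilibria}
\citet{chs} show that diffusion with a large spectral gap forces homogeneity. The closest result to Proposition~\ref{prop:main}(i) that we know is due to \citet{fa1,fa2}. For cooperative or structurally balanced networks with saturating interactions, they tie the appearance of mixed-sign equilibria to the second eigenvalue. In \eqref{eq:ac} the origin always has at least two unstable directions, so ACMP is always past the corresponding bifurcation. For two attractively coupled double-well particles, the ratio $\frac23$ between the stability and existence thresholds appears in \citet{bfg}. Proposition~\ref{prop:main} shows that this ratio is the worst case over all graphs with the sign structure \eqref{eq:sign}.

\paragraph{Methods}
Our test vectors come from the proof of Courant's nodal domain theorem; see \citet{dgls} for graphs. The use of the Borsuk-Ulam theorem for an even energy follows Lusternik-Schnirelmann theory \citep{clark}. Diameter estimates are standard for consensus models \citep{mt}, and so is comparison for cooperative systems \citep{smith}.

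\section{Conclusion}

For two opposing groups with fixed weights, ACMP avoids mixed limits for every input exactly when $\alpha\lambda_3\ge\delta$, and for almost every input when $\alpha\lambda_3\ge\frac23\delta$. The first threshold is exact on each graph. The second is the best constant valid for all graphs. We have not determined whether \eqref{eq:old} gives the same alternative for symmetric weights with arbitrary dependence on the features, and we do not treat graphs that violate \eqref{eq:sign}.

\newpage
\appendix

\noindent The appendix has five parts.
\begin{itemize}
\item Appendix~\ref{app:pre} collects standard facts and two lemmas on separated states.
\item Appendix~\ref{app:ineq} proves the inequality for mixed equilibria (Proposition~\ref{prop:ineq}).
\item Appendix~\ref{app:main} proves the two thresholds (Proposition~\ref{prop:main}).
\item Appendix~\ref{app:var} treats varying weights (Proposition~\ref{prop:var}).
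\item Appendix~\ref{app:energy} proves the energy bounds (Proposition~\ref{prop:energy}).
\end{itemize}

\section{Supplementary Results}\label{app:pre}

We rescale time by $\delta$ and replace $w_{ij}$ by $\alpha w_{ij}/\delta$. So $\alpha=\delta=1$ from now on. For bounded weights, $m=\|x\|_\infty$ satisfies $\dot m\le Cm-m^3$ almost everywhere. Hence solutions exist for all $t\ge0$ and are bounded.

For fixed weights, \eqref{eq:ac} is the gradient flow of the even, coercive polynomial
\[
\Phi(x)=\tfrac12x^\top Lx+\tfrac14\sum_i(1-x_i^2)^2,\qquad\text{with Hessian}\quad H(x)=L+\diag(3x_i^2-1).
\]
The equilibria are the solutions of $Lx=f(x)$. They form a compact set, because they satisfy $\sum_ix_i^4=\|x\|^2-x^\top Lx$. We call an equilibrium \emph{unstable} if $H(x)$ has a negative eigenvalue. We use three standard facts.

\begin{enumerate}
\item[(F1)] Every solution converges to an equilibrium. This is {\L}ojasiewicz's theorem that a bounded trajectory of a real-analytic gradient flow converges; see \citet{ama}.

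\item[(F2)] The initial states whose solutions converge to an unstable equilibrium form a null set. Indeed, by the center-stable manifold theorem \citep[Theorem III.7]{shub}, each unstable equilibrium has an open neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all unstable equilibria, and the preimage of a null set under the time-$k$ map is null. This covering argument is as in \citet{pp}.

\item[(F3)] The eigenvalue $\lambda_1$ is simple and has an eigenvector $\phi$ with $\sigma_i\phi_i>0$ for all $i$. This is the Perron-Frobenius theorem, since $\diag(\sigma)L\diag(\sigma)$ is irreducible with nonpositive off-diagonal entries.
\end{enumerate}
As $\lambda_1<0$, we have $\phi\perp\one$. If $\lambda_3>0$, then $\phi$ and $\one$ are the first two eigenvectors. Writing $\bar y=\frac1N\sum_iy_i$, we then have
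\begin{equation}\label{eq:poincare}
y^\top Ly\ge\lambda_3\sum_i(y_i-\bar y)^2\qquad\text{for all }y\perp\phi .
\end{equation}

\begin{lem}\label{lem:strict}
For fixed weights, an equilibrium with $\gap(x)=0$ is constant. Hence a mixed equilibrium has $\gap(x)<0$.
\end{lem}

\noindent\textbf{Proof.}
Let $c=\min_{\I_1}x=\max_{\I_2}x$, so that $\sigma_j(x_j-c)\ge0$ for all $j$. At a node with $x_i=c$,
\[
f(c)=(Lx)_i=-\sigma_i\sum_j|w_{ij}|\,|x_j-c| .
\]
Both groups contain such a node, so $f(c)=0$. Thus $x_i=c$ and $w_{ij}\ne0$ imply $x_j=c$. By connectedness, $x=c\one$. \bs

\begin{lem}\label{lem:sep}
Let the weights be bounded measurable functions of time satisfying \eqref{eq:sign}. If $\gap(x(t_0))>0$, then $\gap(x(t))>0$ for all $t\ge t_0$. If in addition $r_i(t)\ge\rho\ge1$ for all $i$ and $t$, then $\liminf_{t\to\infty}\sigma_ix_i(t)\ge\sqrt{1+2\rho}$ for all $i$.
\end{lem}

\noindent\textbf{Proof.}
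Let $\rho\ge0$ be any lower bound for the $r_i$. Put $u=\min_{\I_1}x$ and $v=-\max_{\I_2}x$. As long as $u+v>0$, evaluating \eqref{eq:ac} at the extremal nodes gives, almost everywhere,
\begin{equation}\label{eq:uv}
\dot u\ge\rho(u+v)+f(u),\qquad \dot v\ge\rho(u+v)+f(v).
\end{equation}
The solution is bounded, so $f(u)+f(v)=f(u)-f(-v)\ge-C(u+v)$. By Gronwall's lemma, $u+v$ stays positive.

Now let $\rho\ge1$. Let $(U,V)$ solve \eqref{eq:uv} with equalities and the same values at $t_0$. This system is cooperative, so $e=(U-u)_++(V-v)_+$ satisfies $\dot e\le Ce$. Hence $u\ge U$ and $v\ge V$. The functions $p=(U+V)/2>0$ and $c=(U-V)/2$ are bounded and solve \eqref{eq:plane} with $r=\rho$. Therefore
\[
\frac d{dt}\frac{c^3}p=-(2\rho-2+8p^2)\,\frac{c^3}p .
\]
This gives $c^2\le Cp^{2/3}$, so $\dot p>0$ whenever $p$ is small, and $p$ is bounded away from zero. The same identity now gives $c\to0$. Then $p\to\sqrt{1+2\rho}$ by \eqref{eq:plane}. \bs

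\section{The Inequality for Mixed Equilibria}\label{app:ineq}

Fix $\mu\in[\frac23,1)$ and put $\varepsilon=1-\mu$. For real $\xi$ and $\omega$, define
\[
T(\xi,\omega)=(\xi^2+\xi)\,y^2+\mu(y-1)^2,\qquad\text{where } y=\omega(1-\xi).
\]
The right side is a convex quadratic in $y$, since $\xi^2+\xi+\mu>0$. Its minimum over all real $y$ is attained at $y^*=\mu/(\xi^2+\xi+\mu)$. Thus
\begin{equation}\label{eq:TF}
T(\xi,\omega)\ge F(\xi):=\frac{\mu(\xi^2+\xi)}{\xi^2+\xi+\mu}.
\end{equation}
The proof of Proposition~\ref{prop:ineq} needs the following scalar lemma.

\begin{lem}\label{lem:scalar}
\begin{enumerate}
\item[(a)] If $\omega\ge\frac12$, then $T(\xi,\omega)+F(-\xi)\ge2\varepsilon(\xi^2-\varepsilon)$.
\item[(b)] If $\omega\le\frac12$ or $|\xi|\ge1$, then $T(\xi,\omega)+F(-\xi)>0$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:scalar}.}
Let $u=\xi^2-\varepsilon$ and $\Delta=(\xi^2+\xi+\mu)(\xi^2-\xi+\mu)=u^2+u+\mu>0$. Direct computation gives
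\[
F(\xi)+F(-\xi)=\frac{2\mu\xi^2u}{\Delta}=2\varepsilon u+\frac{2u^2(1-2\varepsilon-\varepsilon u)}{\Delta}.
\]
By \eqref{eq:TF}, the first expression proves (b) for $|\xi|\ge1$. The second proves (a) for $|\xi|\le1$, because then $1-2\varepsilon-\varepsilon u\ge1-3\varepsilon\ge0$.

Two cases remain: (a) with $|\xi|\ge1$ and $\omega\ge\frac12$, and (b) with $|\xi|\le1$ and $\omega\le\frac12$. Both $T$ and $F$ are nondecreasing in $\mu$. For $|\xi|\ge1$ we also have $2\varepsilon(\xi^2-\varepsilon)\le\frac23(\xi^2-\frac13)$. So it suffices to treat these cases for $\mu=\frac23$. For this value,
\[
y^*-\frac{1-\xi}2=\frac{(1+\xi)(\xi^2-\xi+\frac23)}{2(\xi^2+\xi+\frac23)}
\]
has the sign of $1+\xi$. In both remaining cases, it follows that $\frac12(1-\xi)$ lies between $\omega(1-\xi)$ and $y^*$. By convexity, $T(\xi,\omega)\ge T(\xi,\frac12)$. Next,
\[
T(\xi,\tfrac12)+F(-\xi)=\frac{3\xi^4-3\xi^3-\xi^2+7\xi+2}{12}+\frac{2(\xi^2-\xi)}{3\xi^2-3\xi+2}
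=\frac{P(\xi)}{12(3\xi^2-3\xi+2)},
\]
where the denominator is positive and
\[
P(\xi)=9\xi^6-18\xi^5+12\xi^4+18\xi^3+7\xi^2-16\xi+4 .
\]

For (b) we need $P>0$. We have the two identities
\begin{align*}
P(\xi)&=\bigl(2-4\xi-\tfrac94\xi^2\bigr)^2+\xi^4\bigl(9(1-\xi)^2-\tfrac{33}{16}\bigr),\\
P(\xi)&=4(2\xi-1)^2+9\xi^2(2\xi-1)+\xi^4\bigl(9(1-\xi)^2+3\bigr).
\end{align*}
The first shows that $P>0$ for $\xi\le\frac12$, and the second that $P>0$ for $\xi\ge\frac12$.

For (a) we need $Q(\xi):=P(\xi)-8(\xi^2-\frac13)(3\xi^2-3\xi+2)\ge0$ when $|\xi|\ge1$. Expanding,
\begin{align*}
Q(1+s)&=\tfrac{16}3+16s+s^2(8-6s+33s^2)+36s^5+9s^6,\\
Q(-1-s)&=\bigl(\tfrac{16}3-8s+116s^2\bigr)+270s^3+213s^4+72s^5+9s^6 .
\end{align*}
The two quadratics in parentheses have negative discriminants. So both expressions are positive for $s\ge0$. \bs

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:ineq}.}
Let $x$ be a mixed equilibrium, and let $\mu\in[\frac23,1)$ satisfy $\mu\le\lambda_3$. We show that
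\begin{equation}\label{eq:goal}
\frac1N\sum_ix_i^2\le1-\mu .
\end{equation}
If $\lambda_3<1$, the choice $\mu=\lambda_3$ gives the proposition. If $\lambda_3\ge1$, letting $\mu\uparrow1$ gives $x=0$, so no mixed equilibrium exists. Since $-x$ is also a mixed equilibrium, we may assume $\phi^\top x\ge0$.

\smallskip
(a) (One test vector for each well) Let $c\in\{1,-1\}$, and define
\[
J_c=\{i:\sigma_i(x_i-c)>0\},\qquad A=\sum_{i\in J_c}|\phi_i||x_i-c|,\qquad B=\sum_{i\notin J_c}|\phi_i||x_i-c| .
\]
By (F3), $A-B=\phi^\top(x-c\one)=\phi^\top x\ge0$. If $B=0$, then $\gap(x)\ge0$, contrary to Lemma~\ref{lem:strict}. So $A\ge B>0$. Put
\[
z_i=1-cx_i,\qquad \omega_i=\begin{cases}B,&i\in J_c,\\A,&i\notin J_c,\end{cases}\qquad y_i=\omega_iz_i .
\]
Then $y\ne0$. Since $z_i=-c(x_i-c)$, we have $\phi^\top y=-c(BA-AB)=0$.

\smallskip
(b) (The nodal estimate) The equilibrium equation gives
\[
(Lz)_i=-cf(x_i)=-(x_i^2+cx_i)z_i .
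\]
So the symmetric matrix $K=L+\diag(x_i^2+cx_i)$ satisfies $Kz=0$. It follows that
\[
y^\top Ky=-\frac12\sum_{i,j}K_{ij}z_iz_j(\omega_i-\omega_j)^2=\sum_{i<j}w_{ij}z_iz_j(\omega_i-\omega_j)^2 .
\]
If $\omega_i\ne\omega_j$, exactly one of $i,j$ lies in $J_c$. In that case \eqref{eq:sign} gives
\[
w_{ij}z_iz_j=|w_{ij}|\cdot\sigma_i(x_i-c)\cdot\sigma_j(x_j-c)\le0 .
\]
Hence $y^\top Ky\le0$. Combining this with \eqref{eq:poincare},
\begin{equation}\label{eq:nodal}
\sum_i\bigl[(x_i^2+cx_i)y_i^2+\mu(y_i-\bar y)^2\bigr]\le0 .
\end{equation}
Here $\bar y\ne0$, because $x_i^2+cx_i+\mu>0$ and $y\neq0$. Set $\omega_i^c=\omega_i/\bar y$ and $a_c=B/\bar y$. Then $\omega^c_i=a_c$ on $J_c$, and $\omega_i^c=(A/B)a_c$ elsewhere. Dividing \eqref{eq:nodal} by $\bar y^2$ gives $\sum_iT(cx_i,\omega_i^c)\le0$. We add these inequalities for the two values of $c$:
\begin{equation}\label{eq:sum}
\sum_i\Theta_i\le0,\qquad\text{where }\ \Theta_i=\sum_{c=\pm1}T(cx_i,\omega_i^c).
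\end{equation}
By \eqref{eq:TF}, for either value of $c$,
\begin{equation}\label{eq:theta}
\Theta_i\ge T(cx_i,\omega_i^c)+F(-cx_i).
\end{equation}

\smallskip
(c) (Combining the wells) Suppose that $a_c<\frac12$ for both values of $c$. A node with $|x_i|<1$ lies in $J_c$ for $c=-\sigma_i$, so $\omega_i^c=a_c<\frac12$ for this $c$. Then $\Theta_i>0$ by \eqref{eq:theta} and Lemma~\ref{lem:scalar}(b). The same lemma gives $\Theta_i>0$ at every node with $|x_i|\ge1$. This contradicts \eqref{eq:sum}.

Therefore $a_c\ge\frac12$ for some $c$. Since $A\ge B$, we get $\omega_i^c\ge\frac12$ for every $i$. Now \eqref{eq:theta} and Lemma~\ref{lem:scalar}(a) give $\Theta_i\ge2\varepsilon(x_i^2-\varepsilon)$ for every $i$. Summing and using \eqref{eq:sum} proves \eqref{eq:goal}. \bs

\section{The Two Thresholds}\label{app:main}

\noindent\textbf{Proof of Proposition~\ref{prop:main}(i).}
If $\lambda_3\ge1$, there is no mixed equilibrium by Proposition~\ref{prop:ineq}, and (F1) gives the claim. For the converse, let $\lambda_3<1$. It suffices to show that a mixed equilibrium exists. Suppose there is none.

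Let $U_\pm$ be the set of initial states such that $\gap(\pm x(t))>0$ for some $t\ge0$. These sets are open, $U_-=-U_+$, and they are disjoint by Lemma~\ref{lem:sep}. The set $Z=\mathbb R^N\setminus(U_+\cup U_-)$ is closed, symmetric and forward invariant. A solution in $Z$ cannot converge to a separated state, so it converges to $0$ or $\pm\one$.

We have $\Phi(\pm\one)=0<\Phi(0)$, and $\Phi$ decreases strictly along nonstationary solutions. Hence $\Phi\ge0$ on $Z$, with equality only at $\pm\one$. By coercivity, for small $\eta>0$ the set $Z\cap\{\Phi<\eta\}$ lies in the union of the balls of radius $\frac12$ about $\one$ and $-\one$. A solution starting in this set stays in its ball, and so converges to the center. By continuous dependence, the points of $Z$ whose solutions converge to $\one$ form a relatively open subset of $Z$. The same holds for $-\one$.

Let $\mathbb S$ be a small sphere about $0$ in the span of the first three eigenvectors of $L$. Since $\lambda_3<1$,
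\[
\Phi(x)-\Phi(0)=\tfrac12x^\top(L-I)x+\tfrac14\sum_ix_i^4<0\qquad\text{on }\mathbb S .
\]
So no solution starting on $\mathbb S$ converges to $0$. Thus $\mathbb S\cap Z$ is the disjoint union of two relatively open sets $Z_+$ and $Z_-=-Z_+$, according to the limit $\pm\one$. Both are therefore compact. They are nonempty, because $\mathbb S$ is connected and so cannot be covered by $U_+$ and $-U_+$. Define
\[
g(x)=\Bigl(\dist(x,\mathbb R^N\setminus U_+)-\dist(x,\mathbb R^N\setminus U_-),\ \ \dist(x,Z_+)-\dist(x,Z_-)\Bigr).
\]
The first coordinate vanishes only on $Z$, and the second does not vanish on $\mathbb S\cap Z$. So $g$ is a continuous odd map from a two-dimensional sphere to $\mathbb R^2\setminus\{0\}$. The Borsuk-Ulam theorem says that no such map exists. \bs

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:main}(ii).}
If $x$ is a mixed equilibrium, Proposition~\ref{prop:ineq} gives
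\[
\sigma^\top H(x)\sigma=-2\sum_ir_i+\sum_i(3x_i^2-1)\le-2\sum_ir_i+N(2-3\lambda_3)<0 .
\]
So every mixed equilibrium is unstable, and (F1) and (F2) finish the proof. \bs

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:main}(iii).}
Fix $\lambda$ with $\max\{\theta,0\}<\lambda<\frac23$. Let $n\ge2$ and $\eta=1/n$. The group $\I_1$ consists of two nodes $i^+,i^-$, joined with weight $2$. The group $\I_2$ is a complete graph with weights $\lambda/(2n)$ on two sets $\I_2^+,\I_2^-$ of $n$ nodes each. Join $i^\pm$ to every node of $\I_2^\mp$ with weight $-3/n$.

The space $\mathbb R^N$ is the direct sum of three subspaces:
\begin{itemize}
\item the vectors that are constant on each group;
\item the vectors equal to $\pm p$ at $i^\pm$ and to $\pm q$ on $\I_2^\pm$, for some $p,q$;
\item the vectors supported on $\I_2$ with sum zero on each of $\I_2^+$ and $\I_2^-$.
\end{itemize}
They are invariant under $L$, which acts on them by
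\[
\begin{pmatrix}-3&3\\3\eta&-3\eta\end{pmatrix},\qquad
\begin{pmatrix}1&-3\\-3\eta&\lambda-3\eta\end{pmatrix},\qquad(\lambda-3\eta)I,
\]
respectively. Hence $\lambda_1\le-3$, and $\lambda_3\to\lambda$ as $n\to\infty$.

A vector $x$ in the second subspace is an equilibrium when
\[
p^3=3q,\qquad q^3=(1-\lambda)q+3\eta(p+q).
\]
At $\eta=0$ these equations have the nondegenerate solution $q_0=\sqrt{1-\lambda}$, $p_0=(3q_0)^{1/3}$. By the implicit function theorem it persists for small $\eta$. The resulting equilibrium is mixed, since each group takes both signs.

The Hessian $H(x)$ preserves the three subspaces. As $\eta\to0$, its eigenvalues tend to
\[
3p_0^2-4,\qquad3q_0^2-1,\qquad3p_0^2,\qquad\lambda+3q_0^2-1 .
\]
All are positive, because $q_0^2>\frac13$ and $p_0^6=9q_0^2>3>(\frac43)^3$. So for large $n$ the equilibrium is asymptotically stable and $\lambda_3>\theta$. \bs

\section{Varying Weights}\label{app:var}

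\noindent\textbf{Proof of Proposition~\ref{prop:var}.}
By Lemma~\ref{lem:sep}, applied to $x$ and $-x$, a solution that is separated once stays separated. We show that a solution that is never separated converges to a consensus state.

\smallskip
(a) (Distance-dependent weights) The system is the gradient flow of
\[
\sum_{i<j}\int_0^{|x_i-x_j|}s\,\psi_{ij}(s)\,ds+\frac14\sum_i(1-x_i^2)^2 .
\]
By LaSalle's invariance principle, the limit set of the solution is a nonempty connected set of equilibria. None of them is separated, since separation is an open condition. Each is also an equilibrium for the fixed weights obtained by freezing the $w_{ij}$ at that state. By Proposition~\ref{prop:ineq}, none of them is mixed. So the limit set is a single consensus state.

\smallskip
(b) (General weights) Let $M_s$ and $m_s$ be the maximum and minimum of $x$ on $\I_s$, and put $d_s=M_s-m_s$. Since $x$ is not separated, $M_1-m_2\ge0$ and $M_2-m_1\ge0$. These two numbers add up to $d_1+d_2$.

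We evaluate \eqref{eq:ac} at the extremal nodes of $\I_1$. For almost every $t$, attraction contributes to $\dot d_1$ at most
\[
S\sum_{l\in\I_1}\bigl[(x_l-M_1)-(x_l-m_1)\bigr]=-SN_1d_1 .
\]
Repulsion contributes at most $R_1(M_1-m_2)+R_1(M_2-m_1)=R_1(d_1+d_2)$. The reaction contributes $f(M_1)-f(m_1)\le d_1-d_1^3/4$. The second group is treated in the same way. With $\kappa_s=SN_s-1>0$, we obtain
\[
\dot d_s\le-\kappa_sd_s+R_s(d_1+d_2)-\tfrac14d_s^3,\qquad s=1,2 .
\]
Put $\tau=R_1/\kappa_1+R_2/\kappa_2$, so that \eqref{eq:var} says $\tau\le1$. The function $Y=d_1/\kappa_1+d_2/\kappa_2$ satisfies
\[
\dot Y\le(\tau-1)(d_1+d_2)-\sum_s\frac{d_s^3}{4\kappa_s}\le-c_0Y^3
\]
for some $c_0>0$. Hence $d_1,d_2\to0$. The intervals $[m_s,M_s]$ intersect, so $x_i-x_j\to0$ for all $i,j$.

It follows that $\dot x_1=f(x_1)+o(1)$. At large times, $x_1$ can cross a given level where $f\ne0$ in only one direction. Since $x_1$ is bounded, it converges, and its limit must be a zero of $f$.

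\smallskip
(Sharpness) Let $\tau>1$, and split each $\I_s$ into halves $\I_s^\pm$. Use weight $S$ inside the groups. Let each node of $\I_s^\pm$ be repelled by the nodes of $\I_{3-s}^\mp$, with equal weights of total size $R_s$. A state equal to $\pm p_s$ on $\I_s^\pm$ keeps this form, and
\[
\dot p_s=-\kappa_sp_s+R_s(p_1+p_2)-p_s^3 .
\]
At the point $p_s=\eta R_s/\kappa_s$, the right sides equal $\eta R_s(\tau-1)-O(\eta^3)$, which is positive for small $\eta>0$. Each right side increases with the other variable. So the quadrant $\{p_s\ge\eta R_s/\kappa_s,\ s=1,2\}$ is forward invariant. Solutions in it are never separated and do not tend to consensus. \bs

\section{Lower Bounds on the Dirichlet Energy}\label{app:energy}

\noindent\textbf{Proof of Proposition~\ref{prop:energy}.}
Let $\mathcal S$ be the compact set of equilibria with $H(x)\succeq0$. By (F1) and (F2), almost every solution converges to a point of $\mathcal S$. This set contains no mixed state, by the proof of Proposition~\ref{prop:main}(ii). It contains no consensus state, since $H(\pm\one)=L+2I$, $H(0)=L-I$ and $\lambda_1<-2$. So the continuous function $\max\{\gap(x),\gap(-x)\}$ has a positive minimum $C$ on $\mathcal S$. Now let $x\in\mathcal S$.

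\smallskip
(i) From $v^\top H(x)v\ge0$ we get $\sum_iv_i^2x_i^2\ge(\Lambda+1)/3$. The function $G(s)=s(s-1)_+^2$ is convex and nondecreasing on $[0,\infty)$. The equilibrium equation and the Cauchy-Schwarz inequality give
\[
G(x_i^2)\le f(x_i)^2=(Lx)_i^2\le M\sum_{j\in\mathcal N_i}(x_i-x_j)^2 .
\]
Multiply by $v_i^2$, sum over $i$, and apply Jensen's inequality:
\[
MN\|v\|_\infty^2\,\mathbf E(x)\ge\sum_iv_i^2G(x_i^2)\ge G\Bigl(\frac{\Lambda+1}3\Bigr)=\frac{(\Lambda+1)(\Lambda-2)^2}{27}.
\]

\smallskip
(ii) Choose the sign so that $\gap(x)>0$. Lemma~\ref{lem:sep}, applied to the stationary solution, gives $y_i:=\sigma_ix_i\ge\sqrt{1+2\rho}$. So $(x_i-x_j)^2\ge4(1+2\rho)$ on each edge between the groups. Each such edge is counted twice in $\mathbf E$, which gives the stated bound.

For uniqueness, note that $y_i^3=(\Gamma y)_i$, where $\Gamma=I-\diag(\sigma)L\diag(\sigma)$ has nonnegative off-diagonal entries. Let $y'$ be another positive solution, and let $k=\max_jy_j/y_j'$ be attained at $i$. Then
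\[
k^3(y_i')^3=(\Gamma y)_i\le k(\Gamma y')_i=k(y_i')^3 ,
\]
so $k\le1$. Exchanging $y$ and $y'$ gives $y=y'$. Finally, if all $r_i$ equal $\rho$, then $\sqrt{1+2\rho}\,\sigma$ is an equilibrium. By uniqueness it equals $x$, and the bound is attained. \bs

\end{document}
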